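\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{A short proof that Arai's parametrization of the Grassmann distribution is valid for categorical and ordinal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arai parametrized the Grassmann distribution by a quotient $BC^{-1}$ of matrices that satisfy certain block and diagonal dominance conditions. His main theorem says that, under these conditions, all joint probabilities are nonnegative and the patterns that encode no categorical or ordinal value have probability zero.
We give a short, self-contained proof.
It compares the signs of $B\bz$ and $C\bz$, for a nonzero vector $\bz$, in at most two coordinates, and this one comparison shows both that $C$ is invertible and that $BC^{-1}$ is a $P_0$-matrix.
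Schur complements, the Woodbury identity and the Sandberg--Willson theorem are not needed.
If the first row of $B$ in each block is strictly dominant, the same argument also shows that every admissible pattern has positive probability.
\end{abstract}

\noindent\textbf{Keywords:} Grassmann distribution, $P_0$-matrix, diagonal dominance

\noindent\textbf{MSC Classification:} 62H05, 15A15

\section{Introduction}

Survey answers and other qualitative observations are usually recorded as blocks of binary dummy variables.
Not every binary pattern is then meaningful: a respondent cannot belong to two categories at once, or reach the second level of a scale without reaching the first.
A joint distribution for such data has to exclude these patterns.

The Grassmann distribution~\cite{Arai2021} makes the probability of each binary pattern proportional to a principal minor of a matrix $M$.
In the language of determinantal point processes, it is an $L$-ensemble whose kernel need not be symmetric.
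It is a probability distribution exactly when $M$ is a $P_0$-matrix, and several sufficient conditions for this are known.
Gartrell et al.~\cite{Gartrell2019} take $M+M^T$ positive semidefinite, and Poinas~\cite[Proposition~2.3]{Poinas} imposes diagonal dominance on the marginal kernel and its complement.
Arai~\cite{Arai2021} takes $M=BC^{-1}$ with $B$ and $C$ diagonally dominant, a construction from the theory of $P$-matrices~\cite{JT1995}, \cite[Chapter~4]{JST2020}.
These conditions by themselves do not exclude the meaningless patterns.

In~\cite{Arai2023}, Arai found a row structure for $M$ that excludes them (Proposition~1 there).
His main theorem (Proposition~2 there) gives conditions on $B$ and $C$ under which $BC^{-1}$ has this structure and is also a $P_0$-matrix.
The difficulty is that a categorical variable makes $B$ repeat a row, so that $B$ is no longer diagonally dominant.
The original proof, which is the only one we know of, combines partitioned inverses, a theorem of Sandberg and Willson~\cite{SW1969}, a case analysis of null vectors, and an elimination by Schur complements.

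We prove both propositions directly, under slightly weaker hypotheses.
The two tools are classical.
One is to inspect a coordinate of largest absolute value, as in the usual treatment of diagonal dominance~\cite{Taussky1949} and in~\cite{Arai2023}.
The other is the easy half of the sign criterion for $P_0$-matrices of Fiedler and Pt\'ak~\cite{FP1966}, whose three-line proof is included.
That theory was extended to pairs of matrices by Willson~\cite{Willson1971}, and the criterion was adapted to determinantal point processes by Poinas~\cite[Theorem~2.1]{Poinas}.
Our contribution is the choice of the coordinate at which to test the signs: either the last maximal coordinate works, or the coordinate just before the first maximal one in the same block does.

Section~\ref{sec:param} contains the statements and proofs, Section~\ref{sec:compare} compares them with the original argument, and Section~\ref{sec:conclusion} concludes.
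Throughout, matrices and vectors are real, $\be_s$ is the $s$th standard basis vector, and $\mathcal{P}_0$ is the class of square matrices with no negative principal minor.

\section{Validity of the parametrization for categorical and ordinal variables}\label{sec:param}

We begin with the vanishing probabilities and two small examples, and then turn to nonnegativity.
Propositions~\ref{prop:structure} and~\ref{prop:main} are numbered as in~\cite{Arai2023}.

\subsection{Row structure of the parameter matrix}

Divide $R=\{1,\dots,q\}$ into nonempty intervals $R_1,\dots,R_f$, called \emph{blocks}, and declare each block either categorical or ordinal.
The block $R_j$ encodes a variable with values $0,1,\dots,|R_j|$.
The value $k\ge1$ switches on the $k$th dummy variable of a categorical block, or the first $k$ dummy variables of an ordinal block; the value $0$ switches on none.
A binary variable is a categorical block of size one.

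We identify a pattern $\mathbf{y}\in\{0,1\}^q$ with the set $S=\{s:y_s=1\}$.
Call $S$ \emph{forbidden} if it contains two indices of one categorical block, or if some ordinal block has indices $s<t$ with $s\notin S$ and $t\in S$.
The other patterns are \emph{admissible}; they are exactly the ones that encode values.

Let $\Lambda$ be an invertible $q\times q$ matrix and put $M=\Lambda-I$.
The Grassmann distribution $\mathcal{G}^{(1)}(\,\cdot\mid\Sigma=\Lambda^{-1})$ is given by
\begin{equation}\label{eq:p}
p(S)=\frac{\det M_{SS}}{\det\Lambda},\qquad S\subseteq R,
\end{equation}
where $M_{SS}$ is the principal submatrix on $S$ and the empty determinant is $1$.
(Appendix~\ref{app} checks that this agrees with the definition in terms of $\Sigma$.)
The numbers $p(S)$ sum to one, since multilinearity of the determinant gives, for every $M$,
\begin{equation}\label{eq:sum}
\det(I+M)=\sum_{S\subseteq R}\det M_{SS}.
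\end{equation}

\begin{proposition}\label{prop:structure}
Suppose that the rows of $M$ in each categorical block are equal, and that in each ordinal block $R_j$ row $s$ of $M$ is $-\be_{s-1}^T$ for all $s\ne\min(R_j)$.
Then $\det M_{SS}=0$ for every forbidden $S$.
In particular, if $\Lambda=I+M$ is invertible, then $p(S)=0$ for these $S$.
\end{proposition}

\begin{proof}
If $S$ contains two indices of a categorical block, then $M_{SS}$ has two equal rows.
Otherwise some ordinal block has consecutive indices $s-1\notin S$ and $s\in S$, and the row of $M_{SS}$ indexed by $s$ is zero.
\end{proof}

\subsection{Examples with a single variable}\label{sec:examples}

For one variable with three values, take
\[
M_{\mathrm{cat}}=\begin{bmatrix}2&1\\2&1\end{bmatrix}
\qquad\text{or}\qquad
M_{\mathrm{ord}}=\begin{bmatrix}2&1\\-1&0\end{bmatrix}.
\]
The principal minors on $\emptyset,\{1\},\{2\},\{1,2\}$ are $1,2,1,0$ in the categorical case and $1,2,0,1$ in the ordinal case.
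In both cases the forbidden pattern has probability zero, and the three values have probabilities $\frac14,\frac12,\frac14$.
Changing the sign of the second column keeps the structure of Proposition~\ref{prop:structure} but creates a negative minor.
Nonnegativity therefore requires a further condition.

\subsection{Nonnegativity under the extended diagonally dominant parametrization}

We say that row $s$ of a matrix $A=(a_{st})$ is \emph{dominant} if $a_{ss}\ge\sum_{t\ne s}|a_{st}|$, and \emph{strictly dominant} if this inequality is strict.

\begin{proposition}\label{prop:main}
Let $B$ and $C$ be $q\times q$ matrices whose rows in each block $R_j$ satisfy the following conditions.
\begin{itemize}
\item[\textup{(B)}] Row $\min(R_j)$ of $B$ is dominant. Every other row $s\in R_j$ of $B$ is a copy of that row if the block is categorical, and is the negative of row $s-1$ of $C$ if the block is ordinal.
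\item[\textup{(C)}] Row $\max(R_j)$ of $C$ is strictly dominant. Every other row $s\in R_j$ of $C$ is $c_{ss}(\be_s-\be_{s+1})^T$ with $c_{ss}>0$.
\end{itemize}
Then $C$ is invertible and $M=BC^{-1}\in\mathcal{P}_0$.
Moreover, $\Lambda=I+M$ is invertible, and Eq.~\eqref{eq:p} is a probability distribution that vanishes on every forbidden pattern.
\end{proposition}

This contains~\cite[Proposition~2]{Arai2023} in full.
The hypotheses there are (B) and (C), together with requirements that we do not use: $C$ is invertible, and row $\min(R_j)$ of $B$ has a positive diagonal entry for a binary variable and is strictly dominant in the other cases.

\begin{proof}
We claim that for every vector $\bz\ne\mathbf{0}$ there is an index $t$ with
\begin{equation}\label{eq:sign}
(C\bz)_t\ne0\qquad\text{and}\qquad(C\bz)_t\,(B\bz)_t\ge0.
\end{equation}
Dividing $\bz$ by an entry of largest absolute value, we may assume that all entries lie in $[-1,1]$ and that some entry equals $1$.
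For any matrix $A$ and any index $u$,
\begin{equation}\label{eq:dom}
z_u=1\quad\Longrightarrow\quad(A\bz)_u\ge a_{uu}-\sum_{v\ne u}|a_{uv}|.
\end{equation}
Let $s$ be the \emph{last} index with $z_s=1$, and let $R_j$ be its block.
Then $(C\bz)_s>0$, by Eq.~\eqref{eq:dom} if $s=\max(R_j)$, and because $(C\bz)_s=c_{ss}(1-z_{s+1})$ otherwise.
If $(B\bz)_s\ge0$, take $t=s$.

Suppose that $(B\bz)_s<0$.
In an ordinal block all rows of $B$ are dominant, since each row $u$ after the first is a positive multiple of $(\be_u-\be_{u-1})^T$.
So $R_j$ is categorical by Eq.~\eqref{eq:dom}, and $B\bz$ is negative on all of $R_j$.
Let $r$ be the \emph{first} index in $R_j$ with $z_r=1$.
By Eq.~\eqref{eq:dom} again, row $r$ of $B$ is not dominant, so $r\ne\min(R_j)$.
Hence $t=r-1$ lies in $R_j$, and both $(B\bz)_t$ and $(C\bz)_t=c_{tt}(z_t-1)$ are negative.
The claim follows.

In particular $C\bz\ne\mathbf{0}$ for all $\bz\ne\mathbf{0}$, so $C$ is invertible.
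If $\det M_{SS}<0$ for some $S$, then $M_{SS}$ has a real eigenvalue $\mu<0$, because its nonreal eigenvalues come in conjugate pairs.
Extend a real eigenvector by zeros to $\bx\in\mathbb{R}^q$, and put $\bz=C^{-1}\bx$.
Whenever $(C\bz)_t=x_t$ is nonzero, we have $t\in S$ and $(C\bz)_t(B\bz)_t=x_t(M\bx)_t=\mu x_t^2<0$, contrary to the claim.
Thus $M\in\mathcal{P}_0$.
By Eq.~\eqref{eq:sum}, $\det\Lambda\ge1$ and $p$ is a probability distribution.

Finally, right multiplication by $C^{-1}$ keeps equal rows equal and sends $-\be_{s-1}^TC$ to $-\be_{s-1}^T$.
So Proposition~\ref{prop:structure} applies to $M$, and the forbidden patterns have probability zero.
\end{proof}

Both choices of $t$ occur in the examples of Section~\ref{sec:examples}, which come from
\[
C=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad
B_{\mathrm{cat}}=\begin{bmatrix}2&-1\\2&-1\end{bmatrix},\qquad
B_{\mathrm{ord}}=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.
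\]
For $\bz=(0,1)^T$ we have $s=2$ and $C\bz=B_{\mathrm{ord}}\bz=(-1,1)^T$, so $t=2$ works in the ordinal case.
In the categorical case $B_{\mathrm{cat}}\bz=(-1,-1)^T$, and only $t=1$ works.

\subsection{Support of the distribution}

The main theorem is now proved, and we add one by-product.
In the numerical examples of~\cite{Arai2023}, the admissible patterns are reported to keep nonzero probability.
The indices $r$ and $s$ above give a general statement of this kind.

\begin{proposition}\label{prop:support}
Assume \textup{(B)} and \textup{(C)}, and suppose that row $\min(R_j)$ of $B$ is strictly dominant for every $j$.
Then $p(S)>0$ if and only if $S$ is admissible.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:main}, we need only rule out an admissible $S$ with $\det M_{SS}=0$.
Given such an $S$, extend a nonzero null vector of $M_{SS}$ by zeros to $\bx$, and put $\bz=C^{-1}\bx$.
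Then $C\bz$ vanishes outside $S$, and $B\bz$ vanishes on $S$.
Normalize $\bz$ as before, let $s$ be the last index with $z_s=1$, and let $r$ be the first such index in the block $R_j$ containing $s$.

Since $(C\bz)_s>0$, we have $s\in S$.
It follows that $(B\bz)_r=0$: in a categorical block $(B\bz)_r=(B\bz)_s$, and in an ordinal block admissibility gives $r\in S$.
Strict dominance and Eq.~\eqref{eq:dom} now force $r\ne\min(R_j)$, so $(C\bz)_{r-1}<0$.
In an ordinal block this contradicts $(C\bz)_{r-1}=-(B\bz)_r=0$.
In a categorical block it puts both $r-1$ and $s$ in $S$, which contradicts admissibility.
\end{proof}

Under the hypotheses of~\cite{Arai2023}, the extra assumption concerns only the binary variables.
It cannot simply be dropped: for two binary variables with $C=I$ and all entries of $B$ equal to $1$, the admissible pattern $\{1,2\}$ has probability zero.

\section{Comparison with the existing proof}\label{sec:compare}

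The argument in~\cite{Arai2023} has three parts.
The first obtains the vanishing probabilities by computing the block rows of $\Sigma=\Lambda^{-1}$ with the partitioned inverse formula and the Woodbury identity, once for each type of variable.
In the form~\eqref{eq:p} there is nothing to invert, because the relevant submatrix has a repeated row or a zero row.

The second part quotes the Sandberg--Willson theorem to reduce the $P_0$ property to the nonsingularity of $B+DC$ for all positive diagonal $D$.
It takes an arbitrary maximal coordinate of a null vector and distinguishes cases by the type of the block and by whether the coordinate is first, interior or last in it.
Consecutive equations are subtracted to remove the repeated row, and ties are propagated along the block.
In our proof $B\bz$ and $C\bz$ are never combined.
Choosing the last or first maximal coordinate disposes of ties, and the repeated row becomes useful, since it carries the sign of $(B\bz)_s$ to the index $r-1$.

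The third part proves that $C$ is invertible by eliminating the blocks one at a time and checking that each Schur complement inherits the structure.
Here invertibility is the inequality $(C\bz)_s>0$, which the proof of the $P_0$ property needs anyway.

\section{Conclusion}\label{sec:conclusion}

Under conditions (B) and (C), the validity of Arai's parametrization comes down to a sign comparison in at most two coordinates and an inspection of the rows of $M_{SS}$.
The proof covers any number of binary, categorical and ordinal variables with any numbers of values, and it uses only basic facts about determinants and eigenvalues.
Strict dominance of the first row of $B$ in each block is not needed for validity.
Its role is to guarantee that every admissible pattern has positive probability, so that the log-likelihood of any correctly encoded sample is finite.

\appendix
\section{The two expressions for the Grassmann distribution}\label{app}

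In~\cite{Arai2023} the probability of the pattern $S$ is defined as $\det\tilde\Sigma$, where column $s$ of $\tilde\Sigma$ is taken from $I-\Sigma$ if $s\in S$ and from $\Sigma$ otherwise.
Eq.~\eqref{eq:p} is stated there as an equivalent form.
To verify it, note that column $s$ of $\Lambda\tilde\Sigma$ is column $s$ of $\Lambda-I=M$ if $s\in S$, and is $\be_s$ otherwise.
Expanding along the latter columns gives $\det\Lambda\,\det\tilde\Sigma=\det M_{SS}$.

\end{document}
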